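\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\te}{\widetilde{e}}

\begin{document}

\title[Approximation rates in the Wiener chaos expansion]{A short proof of the approximation rates for neural networks in the Wiener chaos expansion of SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error bound of Neufeld and Schmocker for neural networks in the truncated Wiener chaos expansion of an affine stochastic partial differential equation (SPDE). The truncation error is controlled by Markov's inequality and a single Gr\"onwall estimate, without iterated Malliavin derivatives or multiple Wiener integrals. Moreover, we remove a summability hypothesis on the temporal basis, which no basis satisfies, and obtain a truncation bound that tends to zero for every basis. Finally, we include a short proof of the accompanying universal approximation theorems.
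\end{abstract}

\maketitle

\section{Introduction}

Fix a horizon $T>0$ and real separable Hilbert spaces $H$ and $Z$. This paper concerns the approximation of the $H$-valued solution of
\begin{equation}\tag{SPDE}\label{SPDE}
dX_t=\big(AX_t+F(t,X_t)\big)\,dt+B(t,X_t)\,dW_t,\quad t\in[0,T],\qquad X_0=\chi_0\in H,
\end{equation}
where $A$ generates a $C_0$-semigroup and $W$ is a $Z$-valued Brownian motion with trace-class covariance (see Section~\ref{SecSPDE}).

The Wiener chaos expansion $X_T=\sum_\alpha x_\alpha\xi_\alpha$ separates deterministic propagators $x_\alpha\in H$ from Wick polynomials $\xi_\alpha$ of the noise (see \cite{CM}). Neufeld and Schmocker \cite{NS} retain $I$ directions of the noise, $J$ elements of an orthonormal basis $(g_j)$ of $L^2([0,T])$, and polynomials of degree at most $K$. They then replace each retained propagator by a network with $N$ neurons. Their main quantitative result bounds the resulting error when $F$ and $B$ are affine (see \cite[Theorem~4.8]{NS}, and \cite[Theorem~4.10]{NS} for random networks). Its proof constructs and estimates the Malliavin derivatives of all orders in three inductions, combines Stroock's formula with a bound for multiple Skorokhod integrals, and imports the network rates from \cite{NS23,NS24}.

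The closest earlier truncation estimates also work one chaos at a time. For linear equations, they express the propagators as symmetrized iterated integrals and estimate the kernels (see \cite{LMR,LS}). For scalar SDEs, the kernels are estimated by Malliavin calculus (see \cite{HPS}). More recently, the $S$-transform, which is the generating function of the propagators, has been used as a learning target (see \cite{ABR}).

In this paper, we never compute or estimate a kernel. We regard $(\|x_\alpha\|_H^2)_\alpha$ as a finite measure on the multi-indices and bound its tail by Markov's inequality. The required moments are
\begin{equation}\label{Moments}
\sum_\alpha\theta^{2|\alpha|}\|x_\alpha\|_H^2=\E\|X^\theta_T\|_H^2
\qquad\text{and}\qquad
\sum_\alpha\alpha_{ij}\|x_\alpha\|_H^2=\E\|Y^{ij}_T\|_H^2,
\end{equation}
where $X^\theta$ solves \eqref{SPDE} with $\theta B$ in place of $B$, and $Y^{ij}$ solves the linear part of \eqref{SPDE} with an explicit forcing. One Gr\"onwall estimate bounds both right-hand sides, and this gives the errors in $I$, $J$, and $K$.

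The argument proves more than is stated in \cite{NS}. There, the error in $J$ is $(\sum_{j>J}\|g_j\|_{L^1}^2)^{1/2}$ and the series is assumed to converge, although it diverges for every orthonormal basis (Proposition~\ref{PropBasis}). We do not exploit this. Instead, we drop the assumption and prove the inequality with square-summable numbers $\tau_j\le\|g_j\|_{L^1}$ in place of $\|g_j\|_{L^1}$. For random networks, this stronger statement requires non-zero constant propagators to be represented by an output bias, and Remark~\ref{RemConst} shows that this cannot be avoided.

The ingredients are classical, and our contribution is the way in which they are combined. The $S$-transform of a linear equation, and the correspondence between rescaling the noise and weighting the chaos, can be found in \cite[Section~7]{LR}. The process $Y^{ij}$ is the usual first variation of $X$ in a Cameron--Martin direction, and our use of it is the Hermite-series proof of the Gaussian Poincar\'e inequality (see \cite{Ch}). For the networks, we follow the scheme of \cite{NS23,NS24}, namely ridgelet reconstruction (see \cite{Mu,Ca,SM}) followed by Maurey's sampling argument (see \cite{Ba}). We prove this part in full, so that no approximation theorem for networks is imported. The same reconstruction formula also yields the qualitative results \cite[Theorems~3.6 and~3.11]{NS}.

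\subsection{Outline}
Section~\ref{SecSPDE} fixes the setting. Section~\ref{SecUAT} states the universal approximation theorem, and Section~\ref{SecAR} states the main result, Theorem~\ref{ThmAR}. The proofs are collected in Section~\ref{SecProofs}. The proof of Theorem~\ref{ThmAR} consists of Sections~\ref{SecRec} and \ref{SecTrunc}--\ref{SecEnd}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\langle a\rangle:=(1+|a|^2)^{1/2}$. For a multi-index, $|\beta|$ is the sum of its entries. For an $H$-valued random variable $Y$, we put $\|Y\|_2:=\E[\|Y\|_H^2]^{1/2}$. For $k\in\N_0$, $\gamma\ge0$, and $f\in C^k(\R^m;\R^d)$, let
\[
\|f\|_{k,\gamma}:=\max_{|\beta|\le k}\,\sup_{u\in\R^m}\frac{|\partial_\beta f(u)|}{(1+|u|)^\gamma},
\]
and let $\mathcal C^{k,\gamma}(\R^m;\R^d)$ be the closure of $C^k_b(\R^m;\R^d)$ in this norm. The Fourier transform is $\widehat f(\zeta):=\int e^{-\ii\zeta\cdot u}f(u)\,du$, and $\check f$ denotes the inverse transform. If $\rho\in C(\R)$ has polynomial growth, then $\widehat\rho$ is the distribution $\widehat\rho(g):=\int\rho(s)\widehat g(s)\,ds$.

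\section{SPDEs and their chaos expansion}\label{SecSPDE}

In this section, we describe the setting of \cite{NS} and state the two classical theorems on which we rely.

\subsection{Mild solutions}
Let $W$ be a $Q$-Brownian motion in $Z$, and let $(\cF_t)$ be its augmented filtration. Choose an orthonormal basis $(e_i)$ of $Z$ with $Qe_i=\lambda_ie_i$, where $C_\lambda:=\sum_i\lambda_i\in(0,\infty)$. Indices with $\lambda_i=0$ carry no noise and are omitted throughout. The vectors $\te_i:=\sqrt{\lambda_i}\,e_i$ form an orthonormal basis of $Z_0:=Q^{1/2}Z$, and $W=\sum_iW^{(i)}\te_i$ with independent standard Brownian motions $W^{(i)}$. We write $L_2(Z_0;H)$ for the Hilbert--Schmidt operators and suppress the argument $\omega$.

\begin{assumption}\label{AssLip}
The operator $A$ generates a $C_0$-semigroup $(S_t)$ on $H$, and $\chi_0\in H$ is deterministic. The coefficients $F$ and $B$ map $[0,T]\times\Omega\times H$ to $H$ and $L_2(Z_0;H)$, respectively. They are measurable for the product of the predictable and the Borel $\sigma$-algebras, and they are Lipschitz and of linear growth in $x\in H$, uniformly in $(t,\omega)$.
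\end{assumption}

By \cite[Theorem~7.2]{DZ}, there is then a unique mild solution, i.e.\ a predictable process with a.s.\ square-integrable paths such that
\[
X_t=S_t\chi_0+\int_0^tS_{t-s}F(s,X_s)\,ds+\int_0^tS_{t-s}B(s,X_s)\,dW_s.
\]
It has a continuous version, and $\E[\sup_{t\le T}\|X_t\|_H^p]<\infty$ for all $p\in(2,\infty)$, hence for all $p\in[1,\infty)$.

\subsection{Wiener chaos expansion}
Fix any orthonormal basis $(g_j)_{j\in\N}$ of $L^2([0,T])$. Let $\cJ$ be the set of finitely supported arrays $\alpha=(\alpha_{ij})$ with entries in $\N_0$. With the Hermite polynomials given by $e^{zs-z^2/2}=\sum_n\mathrm{He}_n(s)z^n/n!$, define
\[
\xi_{ij}:=\int_0^Tg_j(t)\,dW^{(i)}_t,\qquad
\xi_\alpha:=\prod_{i,j}\frac{\mathrm{He}_{\alpha_{ij}}(\xi_{ij})}{\sqrt{\alpha_{ij}!}},\qquad
x_\alpha:=\E[X_T\xi_\alpha].
\]
The Cameron--Martin theorem says that $(\xi_\alpha)_{\alpha\in\cJ}$ is an orthonormal basis of $L^2(\cF_T)$ (see \cite{CM} and \cite[Proposition~1.1.1]{Nu}). Applied to each coordinate in $H$, it gives Parseval's identity $\|Y\|_2^2=\sum_\alpha\|\E[Y\xi_\alpha]\|_H^2$ for $Y\in L^2(\cF_T;H)$. The retained indices are
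\[
\cJ_{I,J,K}:=\{\alpha\in\cJ:\ |\alpha|\le K,\text{ and }\alpha_{ij}=0\text{ whenever }i>I\text{ or }j>J\}.
\]

\section{Universal approximation}\label{SecUAT}

In this section, we introduce the networks and state the qualitative result, which holds for general Lipschitz coefficients.

\begin{definition}
A \emph{deterministic network} on $\R^l$ with activation function $\rho$ and $N$ neurons is a map $v\mapsto\sum_{n=1}^Ny_n\rho(a_n\cdot v-b_n)$, where $(a_n,b_n)\in\R^l\times\R$ and $y_n\in\R^d$. In a \emph{random network}, the $(a_n,b_n)$ are the first $N$ terms of a given i.i.d.\ sequence $(\mathbf a_n,\mathbf b_n)_{n\in\N}$ that is independent of $W$, and the readouts $y_n$ are measurable functions of this sequence.
\end{definition}

\begin{assumption}\label{AssEmb}
Let $k\in\N_0$ and $\gamma>0$. The elements of $H$ are $\R^d$-valued functions on a set $U\subseteq\R^m$, and restriction to $U$ maps $(C^k_b(\R^m;\R^d),\|\cdot\|_{k,\gamma})$ continuously onto a dense subspace of $H$. Moreover, $\rho\in\mathcal C^{k,\gamma}(\R;\R)$ is not a polynomial.
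\end{assumption}

The restriction map extends continuously to $\mathcal C^{k,\gamma}(\R^m;\R^d)$. Through it, a network in the variables $v=(t,u)\in\R^{1+m}$ defines an element of $C([0,T];H)$ (see Section~\ref{SecPfUAT}).

\begin{theorem}[Universal approximation; {\cite[Theorems~3.6 and~3.11]{NS}}]\label{ThmUAT}
Under Assumptions~\ref{AssLip} and~\ref{AssEmb}, let $p\in[1,\infty)$ and $\varepsilon>0$. There are $I,J,K\in\N$ and deterministic networks $\varphi_\alpha$ on $\R^{1+m}$ with
\[
\E\bigg[\sup_{t\le T}\Big\|X_t-\sum_{\alpha\in\cJ_{I,J,K}}\varphi_\alpha(t,\cdot)\xi_\alpha\Big\|_H^p\bigg]^{1/p}<\varepsilon.
\]
The same is true with random networks if the law of $(\mathbf a_1,\mathbf b_1)$ has full support.
\end{theorem}

\section{Approximation rates for affine SPDEs at terminal time}\label{SecAR}

In this section, we state the main result. Its hypotheses are those of \cite[Theorem~4.8]{NS}, except that we drop the condition $\sum_j\|g_j\|_{L^1}^2<\infty$ and some regularity of the domain and the weight.

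\begin{assumption}\label{AssAff}
Let $A$ and $\chi_0$ be as in Assumption~\ref{AssLip}. Let $F(t,x)=f_0(t)+f_1(t)x$ and $B(t,x)=b_0(t)+b_1(t)x$, where $f_0,f_1,b_0,b_1$ are deterministic Borel maps into $H$, $L(H;H)$, $L_2(Z_0;H)$, and $L(H;L_2(Z_0;H))$. For some $C_{F,B}>0$ and all $t\in[0,T]$, suppose that
\[
\|f_0(t)\|_H+\|f_1(t)\|_{L(H;H)}+\sqrt{C_\lambda}\,\sup_z\|b_0(t)z\|_H+\sqrt{C_\lambda}\,\sup_{x,z}\|(b_1(t)x)z\|_H\le C_{F,B},
\]
where the suprema run over $\|x\|_H\le1$ and over $z\in Z_0$ with $\|z\|_Z\le1$.
\end{assumption}

Since $\|\te_i\|_Z^2=\lambda_i$, this gives
\begin{equation}\label{Columns}
\|b_0(t)\te_i\|_H\le C_{F,B}\sqrt{\lambda_i/C_\lambda},\qquad
\|(b_1(t)x)\te_i\|_H\le C_{F,B}\sqrt{\lambda_i/C_\lambda}\,\|x\|_H.
\end{equation}
Thus $b_0(t)$ and $b_1(t)x$ have Hilbert--Schmidt norms at most $C_{F,B}$ and $C_{F,B}\|x\|_H$, and Assumption~\ref{AssLip} holds. We abbreviate
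\[
C_S:=\sup_{t\le T}\|S_t\|_{L(H;H)},\quad L:=C_SC_{F,B},\quad M:=(2+\|\chi_0\|_H^2)^{1/2},\quad C_X:=1+\sup_{t\le T}\|X_t\|_2.
\]
To measure the contribution of $g_j$, we put $R^{ij}_t:=\int_0^tg_j(s)S_{t-s}B(s,X_s)\te_i\,ds$ and define $\delta_{ij},\tau_j\ge0$ by
\begin{equation}\label{DefTau}
\delta_{ij}^2:=\|R^{ij}_T\|_2^2+\int_0^T\|R^{ij}_t\|_2^2\,dt,\qquad
\tau_j^2:=\frac{\sum_i\delta_{ij}^2}{(1+T)L^2C_X^2}.
\end{equation}

\begin{assumption}\label{AssNet}
Let $k\in\N_0$ and $\gamma\ge0$.
\begin{enumerate}
\item[(i)] $H$ is the Sobolev space of functions $f:U\to\R^d$ with norm $\|f\|_H^2=\sum_{|\beta|\le k}\int_U|\partial_\beta f|^2w\,du$. Here, $U\subseteq\R^m$ is Borel and $w>0$ is measurable, with $U$ open and $1/w$ locally integrable if $k\ge1$. Moreover, $C_{U,w}:=(\int_U(1+|u|)^{2\gamma}w(u)\,du)^{1/2}<\infty$.
\item[(ii)] $\rho\in C^k(\R)$ satisfies $\|\rho\|_{k,\gamma}<\infty$, and $\widehat\rho$ is a locally integrable function on $\R\setminus\{0\}$. For a Schwartz function $\psi$ with $\zeta_1:=\inf\{|\nu|:\widehat\psi(\nu)\ne0\}>0$, the integral
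\[
C_m^{(\psi,\rho)}:=(2\pi)^{m-1}\int_{\R\setminus\{0\}}|\nu|^{-m}\,\overline{\widehat\psi(\nu)}\,\widehat\rho(\nu)\,d\nu
\]
exists and is non-zero.
\end{enumerate}
\end{assumption}

Put $\sigma:=4\lceil\gamma\rceil+2k+m+5$. We call $f\in L^1(\R^m;\R^d)$ \emph{regular} if $\widehat f$ is $(\lceil\gamma\rceil+2)$-times differentiable and
\[
c(f):=\sum_{|\beta|\le\lceil\gamma\rceil+2}\bigg(\int_{\R^m}|\partial_\beta\widehat f(\zeta)|^2\langle\zeta/\zeta_1\rangle^\sigma\,d\zeta\bigg)^{1/2}<\infty.
\]
The constant in the network error is
\[
\Theta:=\|\rho\|_{k,\gamma}\,\frac{C_{U,w}\,\pi^{(m+1)/4}}{\zeta_1^{m/2}\,|C_m^{(\psi,\rho)}|\,\Gamma(\frac{m+1}2)^{1/2}}.
\]
As in \cite[Assumption~4.9]{NS}, the parameters $(\mathbf a_n,\mathbf b_n)$ of the random networks in this section have the Student density
\[
P(a,b):=\Gamma(\tfrac{m+1}2)\,\pi^{-(m+3)/2}\langle a\rangle^{-m-1}\langle b\rangle^{-2},\qquad(a,b)\in\R^m\times\R.
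\]

\begin{assumption}\label{AssProp}
Each $x_\alpha$ is either constant, in which case $c_\alpha:=0$, or the restriction to $U$ of a regular function $f$, in which case $c_\alpha:=c(f)$.
\end{assumption}

\subsection{Deterministic and random neural networks}

\begin{theorem}[Approximation rates]\label{ThmAR}
Let Assumptions~\ref{AssAff}--\ref{AssProp} hold. Then
\begin{equation}\label{Tau}
\tau_j\le\|g_j\|_{L^1}\quad\text{for all }j,\qquad\text{and}\qquad\sum_{j=1}^\infty\tau_j^2\le T.
\end{equation}
Moreover, there are constants $C_1=C_1(\gamma,\psi)$ and $C_2=C_2(C_{F,B},C_\lambda,C_S,T)$ such that the following holds for all $I,J,K,N\in\N$.
\begin{enumerate}
\item[(i)] There are deterministic networks $\varphi_\alpha$ on $\R^m$ with $N$ neurons such that
\begin{equation}\label{Main}
\begin{aligned}
\Big\|X_T-\sum_{\alpha\in\cJ_{I,J,K}}\varphi_\alpha\xi_\alpha\Big\|_2
&\le\frac{C_1\Theta}{\sqrt N}\Big(\sum_{\alpha\in\cJ_{I,J,K}}c_\alpha^2\Big)^{1/2}\\
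&\quad+C_2M\Bigg(\Big(\sum_{i>I}\lambda_i\Big)^{1/2}+\Big(\sum_{j>J}\tau_j^2\Big)^{1/2}+\frac{(L\sqrt T\,e^{LT})^{K+1}}{\sqrt{(K+1)!}}\Bigg).
\end{aligned}
\end{equation}
\item[(ii)] The bound \eqref{Main} also holds for suitable random networks $\varphi_\alpha$ with $N$ neurons, where we take the output bias $\varphi_\alpha:=x_\alpha$ if $x_\alpha$ is a non-zero constant.
\end{enumerate}
\end{theorem}

Replacing $\tau_j$ by $\|g_j\|_{L^1}$ and $\Theta$ by $m^{k/2}\Theta$ can only enlarge the right-hand side of \eqref{Main}, and it produces exactly the bound in \cite[Theorems~4.8 and~4.10]{NS}. The theorem follows from two independent estimates.

\begin{proposition}[Truncation error]\label{PropTrunc}
Let Assumption~\ref{AssAff} hold in any separable Hilbert space $H$. Then \eqref{Tau} holds, and there is $C=C(C_{F,B},C_S,T)$ such that, for all $I,J,K\in\N$,
\[
\sum_{\alpha\notin\cJ_{I,J,K}}\|x_\alpha\|_H^2\le CM^2\bigg(\frac1{C_\lambda}\sum_{i>I}\lambda_i+\sum_{j>J}\tau_j^2+\frac{(L^2Te^{2LT})^{K+1}}{(K+1)!}\bigg).
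\]
\end{proposition}

\begin{proposition}[Network error]\label{PropNet}
Let Assumption~\ref{AssNet} hold. There is $C_1=C_1(\gamma,\psi)$ such that, for every regular $f$ and every $N\in\N$, some random network $\Phi$ with $N$ neurons satisfies $\|f-\Phi\|_2\le C_1\Theta\,c(f)/\sqrt N$.
\end{proposition}

\subsection{The temporal basis and constant propagators}
The next two statements explain the differences between Theorem~\ref{ThmAR} and the formulation in \cite{NS}. Neither is used in the proof of the theorem. Part~(i) below is a classical fact on orthogonal series, which to our recollection goes back to Orlicz.

\begin{proposition}\label{PropBasis}
\leavevmode
\begin{enumerate}
\item[(i)] Every orthonormal basis of $L^2([0,T])$ satisfies $\sum_j\|g_j\|_{L^1}^2=\infty$.
\item[(ii)] In \eqref{Main}, the term $\sum_{j>J}\tau_j^2$ cannot be replaced by a sequence that tends to zero and depends only on the basis and on $C_{F,B},C_\lambda,C_S,T$.
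\item[(iii)] Let $g_1=T^{-1/2}$ and $g_j(t)=\sqrt{2/T}\cos((j-1)\pi t/T)$ for $j\ge2$. Suppose that the maps $[0,t]\ni s\mapsto S_{t-s}B(s,X_s)\in L^2(\Omega;L_2(Z_0;H))$ are $\frac12$-H\"older continuous, uniformly in $t\le T$. Then $\sum_{j>J}\tau_j^2=O(1/J)$.
\end{enumerate}
\end{proposition}

Hence the order $J^{-1/2}$ asserted in \cite[Remark~4.11]{NS} needs some regularity in time, and \eqref{Main} delivers it under the condition in (iii).

\begin{remark}\label{RemConst}
The output bias in Theorem~\ref{ThmAR}(ii) is necessary. Take $H=L^2(\R,e^{-u^2}du)$, $\rho=\tanh$, $A=F=B=0$, and $\chi_0=1$. Then $X_T=1$, and all $c_\alpha$ and $\tau_j$ vanish. For fixed $N$, the right-hand side of \eqref{Main} therefore tends to zero as $I,K\to\infty$. Almost surely, however, every linear combination of the functions $\tanh(\mathbf a_nu-\mathbf b_n)$, $n\le N$, has opposite limits at $\pm\infty$. Their span thus has positive distance from $1$. The statement of \cite[Theorem~4.10]{NS} has no output bias, and it covers this case only because its bound is infinite by Proposition~\ref{PropBasis}(i).
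\end{remark}

\section{Proofs}\label{SecProofs}

\subsection{Auxiliary results on networks}\label{SecRec}
Since $1+|a\cdot u-b|\le\sqrt2\langle a\rangle\langle b\rangle(1+|u|)$, the chain rule and the multinomial theorem give, for $|\beta|\le k$ and $l\in\N_0$,
\begin{equation}\label{Neuron}
|\partial_\beta[\rho(a\cdot u-b)]|\le\|\rho\|_{k,\gamma}|a^\beta|\big(\sqrt2\langle a\rangle\langle b\rangle(1+|u|)\big)^\gamma,
\qquad\sum_{|\beta'|\le l}|a^{\beta'}|^2\le\langle a\rangle^{2l}.
\end{equation}
For $q\in C_c^\infty(\R\setminus\{0\};\mathbb C)$ and $f\in L^1(\R^m;\R^d)$, define
\[
G_a(\nu):=q(\nu)\widehat f(\nu a),\qquad r(a,b):=\check G_a(b),\qquad C_q:=(2\pi)^{m-1}\widehat\rho\big(|\cdot|^{-m}q\big).
\]

\begin{lemma}[Ridgelet reconstruction]\label{LemRec}
Let $\rho\in C(\R)$ with $\|\rho\|_{0,\gamma}<\infty$. Suppose that either \textup{(a)} $f$ is a Schwartz function, or \textup{(b)} $\widehat f\in L^1\cap C^{\lceil\gamma\rceil+1}$ and $\widehat\rho$ is locally integrable on $\R\setminus\{0\}$. Then, for a.e.\ $u$,
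\[
\int_{\R^m}\int_\R r(a,b)\rho(a\cdot u-b)\,db\,da=C_qf(u).
\]
\end{lemma}

\begin{proof}
For $G\in C_c^\infty(\R\setminus\{0\})$ and $s\in\R$, the definition of $\widehat\rho$ reads
\begin{equation}\label{Conv}
\int_\R\check G(b)\rho(s-b)\,db=\frac1{2\pi}\widehat\rho\big(\nu\mapsto e^{\ii s\nu}G(\nu)\big).
\end{equation}
In case (a), this applies directly to $G_a$. In case (b), Plancherel's theorem gives $\langle b\rangle^{\lceil\gamma\rceil+1}\check G_a\in L^2$, and so $\langle b\rangle^\gamma\check G_a\in L^1$. Mollifications of $G_a$ converge uniformly, with supports in a fixed compact subset of $\R\setminus\{0\}$. Their inverse transforms converge pointwise and are dominated by $|\check G_a|$. Hence \eqref{Conv} holds for $G_a$ in this case too.

Now put $s=a\cdot u$ and integrate over $a$. The integral commutes with $\widehat\rho$: in case (a) it converges in every $C^l$-norm on the support of $q$, and in case (b) Fubini's theorem applies. The claim follows, since Fourier inversion gives $\int e^{\ii\nu a\cdot u}\widehat f(\nu a)\,da=(2\pi)^m|\nu|^{-m}f(u)$.
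\end{proof}

\subsection{Proof of Theorem~\ref{ThmUAT}}\label{SecPfUAT}

\begin{proof}
Put $E:=C([0,T];H)$. For $y\in\R^d$, the neuron $y\rho(a\cdot(t,u)-b)$ depends continuously on $(a,b)$ as an element of $C([0,T];\mathcal C^{k,\gamma}(\R^m;\R^d))$. Indeed, for $\rho\in C_b^k$ this follows from $\gamma>0$ and locally uniform convergence of the derivatives, and it passes to the closure by \eqref{Neuron}. The norm of the neuron grows polynomially in $(a,b)$, again by \eqref{Neuron}.

Since $\rho$ is not a polynomial, $\widehat\rho$ is not supported in $\{0\}$. We can thus choose $q$ with $C_q=1$ in dimension $1+m$. For $f\in C_c^\infty(\R^{1+m};\R^d)$, the function $r$ is rapidly decreasing. The real part of the formula in Lemma~\ref{LemRec}(a) therefore represents $f$ as a Bochner integral of neurons, so $f$ lies in the closure of the networks in $E$. Such $f$ are dense in $E$: finite sums of products $\phi(t)x$ with smooth $\phi$ and $x\in H$ are dense, and $C_c^\infty$ is $\|\cdot\|_{k,\gamma}$-dense in $C_b^k$, hence dense in $H$. Thus the networks are dense in $E$.

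Next, let $1/p+1/p'=1$, and let $V\in L^{p'}(\cF_T)$ annihilate every $\xi_\alpha$, and hence every polynomial in the $\xi_{ij}$. If $\xi$ is a vector of finitely many $\xi_{ij}$, then $e^{|z\cdot\xi|}\in L^p$, so expanding the exponential gives $\E[Ve^{\ii z\cdot\xi}]=0$ for all real $z$. Hence $\E[V\mid\xi]=0$. The $\xi_{ij}$ generate $\cF_T$ up to null sets, so martingale convergence gives $V=0$. By the Hahn--Banach theorem, the $\xi_\alpha$ span a dense subspace of $L^p(\cF_T)$. Since simple functions are dense in $L^p(\cF_T;E)$, so are the finite sums $\sum_\alpha\varphi_\alpha\xi_\alpha$ with networks $\varphi_\alpha$. As $X\in L^p(\cF_T;E)$, this proves the deterministic case.

Finally, fix a neuron $\varphi$ with readout $y$. Among $0$ and the neurons with readout $y$ and parameters $(\mathbf a_n,\mathbf b_n)$, $n\le N$, let $\Phi_N$ be the first one that is closest to $\varphi$ in $E$. This is a random network, and $\|\Phi_N-\varphi\|_E\le\|\varphi\|_E$. By full support and continuity, $\Phi_N\to\varphi$ almost surely. Dominated convergence gives $\Phi_N\xi_\alpha\to\varphi\xi_\alpha$ in $L^p(\Omega;E)$. Applying this to the finitely many neurons of a deterministic approximation proves the random case.
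\end{proof}

\subsection{Proof of Proposition~\ref{PropTrunc}}\label{SecTrunc}
In this subsection, $C$ denotes constants that depend only on $C_{F,B}$, $C_S$, and $T$. We put $\eta:=e^{LT}>1$ and $\mu:=\eta L^2T$. All processes are taken in the Banach space of predictable processes with $\sup_{t\le T}\|Y_t\|_2<\infty$, where modifications are identified.

\begin{lemma}\label{LemGron}
For every such process $R$ and every $\theta\ge1$, the equation
\begin{equation}\label{Lin}
Y_t=R_t+\int_0^tS_{t-s}f_1(s)Y_s\,ds+\theta\int_0^tS_{t-s}(b_1(s)Y_s)\,dW_s
\end{equation}
has a unique solution, and $\|Y_t\|_2^2\le C\theta^2e^{\mu\theta^2}\big(\|R_t\|_2^2+\int_0^t\|R_s\|_2^2\,ds\big)$.
\end{lemma}

\begin{proof}
Define $c>0$ by $2/c+1/\eta=1$, so that $(s_1+s_2+s_3)^2\le cs_1^2+cs_2^2+\eta s_3^2$ by the Cauchy--Schwarz inequality. By It\^o's isometry, the squared norm of the right-hand side of \eqref{Lin} is then at most
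\[
c\|R_t\|_2^2+\kappa\int_0^t\|Y_s\|_2^2\,ds,\qquad\kappa:=cL^2T+\eta L^2\theta^2.
\]
Applied to differences, this shows that the right-hand side is a contraction for the norm $\sup_te^{-\kappa t}\|Y_t\|_2$. For the fixed point, Gr\"onwall's inequality gives $\|Y_t\|_2^2\le c\|R_t\|_2^2+c\kappa e^{\kappa T}\int_0^t\|R_s\|_2^2\,ds$. It remains to note that $\kappa e^{\kappa T}\le C\theta^2e^{\mu\theta^2}$.
\end{proof}

We use this lemma twice. First, let $X^\theta$ be the mild solution of \eqref{SPDE} with $\theta B$ in place of $B$, so that $X^1=X$. It solves \eqref{Lin} with
\[
R_t=S_t\chi_0+\int_0^tS_{t-s}f_0(s)\,ds+\theta\int_0^tS_{t-s}b_0(s)\,dW_s,\qquad\|R_t\|_2\le CM\theta.
\]
Second, let $Y^{ij}$ solve \eqref{Lin} with $\theta=1$ and $R=R^{ij}$. Lemma~\ref{LemGron} yields
\begin{equation}\label{TwoBounds}
\sup_{t\le T}\|X_t^\theta\|_2^2\le CM^2\theta^4e^{\mu\theta^2}\qquad\text{and}\qquad\|Y_T^{ij}\|_2^2\le C\delta_{ij}^2.
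\end{equation}
In particular, $C_X\le CM$.

\begin{lemma}\label{LemMom}
The identities \eqref{Moments} hold for all $\theta\ge1$ and all $i,j$.
\end{lemma}

\begin{proof}
For a finitely supported real array $z=(z_{ij})$, put
\[
h_z(s):=\sum_{i,j}z_{ij}g_j(s)\te_i,\qquad
\cE(z):=\prod_{i,j}e^{z_{ij}\xi_{ij}-z_{ij}^2/2}=\sum_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}\,\xi_\alpha,
\]
where the series converges in $L^2$. The $S$-transform of a square-integrable random variable $Y$ is
\begin{equation}\label{STr}
Y[z]:=\E[Y\cE(z)]=\sum_\alpha\E[Y\xi_\alpha]\frac{z^\alpha}{\sqrt{\alpha!}}.
\end{equation}
By the Cauchy--Schwarz inequality, this power series converges absolutely for every such $z$. The exponential martingale $\cE_t:=\E[\cE(z)\mid\cF_t]$ satisfies $\cE_0=1$ and $d\cE_t=\cE_t\sum_{i,j}z_{ij}g_j(t)\,dW_t^{(i)}$. For a square-integrable predictable integrand $\Psi$, It\^o's isometry therefore gives
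\[
\Big(\int_0^t\Psi_s\,dW_s\Big)[z]=\int_0^t\E[\cE_s\Psi_s]h_z(s)\,ds=\int_0^t\Psi_s[z]h_z(s)\,ds.
\]
Since $F$ and $B$ are affine and deterministic, the transformed equations are
\begin{align}
X_t^\theta[z]&=S_t\chi_0+\int_0^tS_{t-s}\big(F(s,X_s^\theta[z])+B(s,X_s^\theta[z])h_{\theta z}(s)\big)\,ds,\label{TrX}\\
Y_t^{ij}[z]&=\int_0^tS_{t-s}\big(g_j(s)B(s,X_s[z])\te_i+f_1(s)Y_s^{ij}[z]+(b_1(s)Y_s^{ij}[z])h_z(s)\big)\,ds.\label{TrY}
\end{align}
As $\|h_z\|_{Z_0}$ is integrable, Gr\"onwall's inequality shows that each of these deterministic equations has at most one bounded solution.

The coefficients of \eqref{TrX} depend on $(\theta,z)$ only through $\theta z$. Moreover, differentiating \eqref{TrX} for $\theta=1$ with respect to $z_{ij}$ shows that $\partial_{z_{ij}}X_t[z]$ solves \eqref{TrY}. Differentiation under the integral is allowed, because $\partial_{z_{ij}}X_s[z]=\E[X_s(\xi_{ij}-z_{ij})\cE(z)]$ is bounded uniformly in $s$ and locally uniformly in $z_{ij}$. By uniqueness,
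\[
X_T^\theta[z]=X_T[\theta z]\qquad\text{and}\qquad Y_T^{ij}[z]=\partial_{z_{ij}}X_T[z].
\]
Comparing coefficients in \eqref{STr}, we obtain $\E[X_T^\theta\xi_\alpha]=\theta^{|\alpha|}x_\alpha$ and $\E[Y_T^{ij}\xi_\alpha]=\sqrt{\alpha_{ij}+1}\,x_{\alpha+\epsilon_{ij}}$, where $\epsilon_{ij}$ is the unit array at $(i,j)$. Parseval's identity now gives \eqref{Moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropTrunc}]
Put $n:=K+1$ and $\Lambda:=\{(i,j):i>I\text{ or }j>J\}$. If $\alpha\notin\cJ_{I,J,K}$, then either $|\alpha|\ge n$ or $\alpha_{ij}\ge1$ for some $(i,j)\in\Lambda$. In both cases, $1\le\theta^{2|\alpha|-2n}+\sum_{(i,j)\in\Lambda}\alpha_{ij}$ for every $\theta\ge1$. Hence \eqref{Moments} and \eqref{TwoBounds} give
\begin{equation}\label{Markov}
\sum_{\alpha\notin\cJ_{I,J,K}}\|x_\alpha\|_H^2\le CM^2\theta^{4-2n}e^{\mu\theta^2}+C\sum_{(i,j)\in\Lambda}\delta_{ij}^2.
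\end{equation}

For the first term, choose $\theta^2:=1+n/\mu$. Using $n!\le en(n/e)^n$ and $n^3\le C\eta^n$, we obtain
\[
\theta^{4-2n}e^{\mu\theta^2}\le Cn^2\Big(\frac{e\mu}n\Big)^n\le C\frac{n^3\mu^n}{n!}\le C\frac{(\eta\mu)^n}{n!}=C\frac{(L^2Te^{2LT})^n}{n!}.
\]

For the second term, note that $R_t^{ij}$ is the $j$-th Fourier coefficient of the $L^2(\Omega;H)$-valued function $s\mapsto\mathbf 1_{[0,t]}(s)S_{t-s}B(s,X_s)\te_i$. By \eqref{Columns}, this function is bounded by $LC_X\sqrt{\lambda_i/C_\lambda}$. The triangle inequality and Bessel's inequality thus give, respectively,
\[
\frac{\delta_{ij}^2}{(1+T)L^2C_X^2}\le\frac{\lambda_i}{C_\lambda}\|g_j\|_{L^1}^2
\qquad\text{and}\qquad
\sum_{j=1}^\infty\frac{\delta_{ij}^2}{(1+T)L^2C_X^2}\le\frac{\lambda_i}{C_\lambda}T.
\]
Summing over all $i$ proves \eqref{Tau}. Summing the second inequality over $i>I$, and using \eqref{DefTau} and $C_X\le CM$, gives
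\[
\sum_{(i,j)\in\Lambda}\delta_{ij}^2\le CM^2\bigg(\frac1{C_\lambda}\sum_{i>I}\lambda_i+\sum_{j>J}\tau_j^2\bigg).
\]
Inserting the two estimates into \eqref{Markov} proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{PropNet}}

\begin{proof}
Here, $C$ denotes constants that depend only on $\gamma$ and $\psi$, and $n:=\lceil\gamma\rceil+1$. Fix $\phi\in C_c^\infty(\R)$ with $\phi(0)=1$, and put $q(\nu):=\overline{\widehat\psi(\nu)}\phi(\varepsilon\nu)$. By dominated convergence, we can choose $\varepsilon\in(0,1]$ with $|C_q|\ge|C_m^{(\psi,\rho)}|/2$. The function $q_*:=\sum_{l\le n}|q^{(l)}|^2$ vanishes on $(-\zeta_1,\zeta_1)$, and $\int q_*\le C$ uniformly in $\varepsilon$.

A regular $f$ satisfies $\widehat f\in C^n$, and also $\widehat f\in L^1$ by the Cauchy--Schwarz inequality, because $\sigma>m$. Hence Lemma~\ref{LemRec}(b) applies. Consider the i.i.d.\ random neurons
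\[
V_l(u):=\operatorname{Re}\bigg(\frac{r(\mathbf a_l,\mathbf b_l)}{C_qP(\mathbf a_l,\mathbf b_l)}\bigg)\rho(\mathbf a_l\cdot u-\mathbf b_l),\qquad l=1,\dots,N.
\]
By \eqref{Neuron} and the definitions of $P$ and $\Theta$,
\begin{equation}\label{Var}
\|V_1\|_2^2\le C\Theta^2\zeta_1^m\int_{\R^m}\langle a\rangle^{2k+2\gamma+m+1}\int_\R\langle b\rangle^{2n}|r(a,b)|^2\,db\,da.
\end{equation}
Put $D:=\sum_{|\beta|\le n}|\partial_\beta\widehat f|^2$. For $l\le n$, the Cauchy--Schwarz inequality and \eqref{Neuron} give
\[
\Big|\frac{d^l}{d\nu^l}\widehat f(\nu a)\Big|^2=\Big|\sum_{|\beta|=l}\frac{l!}{\beta!}a^\beta\partial_\beta\widehat f(\nu a)\Big|^2\le(n!)^2\langle a\rangle^{2n}D(\nu a).
\]
By Plancherel's theorem and the Leibniz rule, it follows that
\[
\int_\R\langle b\rangle^{2n}|r(a,b)|^2\,db\le C\sum_{l\le n}\int_\R|G_a^{(l)}(\nu)|^2\,d\nu\le C\langle a\rangle^{2n}\int_\R q_*(\nu)D(\nu a)\,d\nu.
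\]
Insert this into \eqref{Var} and note that $2k+2\gamma+m+1+2n\le\sigma$. The substitution $\zeta=\nu a$ then yields
\[
\|V_1\|_2^2\le C\Theta^2\int_{|\nu|\ge\zeta_1}q_*(\nu)\frac{\zeta_1^m}{|\nu|^m}\int_{\R^m}\langle\zeta/\nu\rangle^\sigma D(\zeta)\,d\zeta\,d\nu\le C\Theta^2c(f)^2.
\]
In particular, $V_1$ has a mean in $H$, and this mean is $f|_U$ by Lemma~\ref{LemRec} and Fubini's theorem. By independence, the random network $\Phi:=\frac1N\sum_{l=1}^NV_l$ satisfies $\|f-\Phi\|_2^2\le\|V_1\|_2^2/N$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmAR}}\label{SecEnd}

\begin{proof}
The inequalities \eqref{Tau} are part of Proposition~\ref{PropTrunc}. If the family $(\varphi_\alpha)$ is independent of $W$, then Parseval's identity, applied conditionally on this family, gives
\[
\Big\|X_T-\sum_{\alpha\in\cJ_{I,J,K}}\varphi_\alpha\xi_\alpha\Big\|_2^2=\sum_{\alpha\in\cJ_{I,J,K}}\|x_\alpha-\varphi_\alpha\|_2^2+\sum_{\alpha\notin\cJ_{I,J,K}}\|x_\alpha\|_H^2.
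\]
Proposition~\ref{PropTrunc} bounds the second sum. If $x_\alpha$ is not constant, Proposition~\ref{PropNet} provides a random network with $\|x_\alpha-\varphi_\alpha\|_2\le C_1\Theta c_\alpha/\sqrt N$. At least one of its realizations is a deterministic network with the same bound. If $x_\alpha$ is constant, it is represented exactly. In (i), we use one neuron with $a=0$ and $\rho(-b)\ne0$, and set the other readouts to zero. In (ii), we use the output bias or the zero network. Taking square roots gives \eqref{Main} in both cases.
\end{proof}

\subsection{Proof of Proposition~\ref{PropBasis}}

\begin{proof}
Let $(r_n)$ be the Rademacher functions on $[0,T]$. They are orthogonal and have modulus one, so $\int r_ng_j\to0$ for each $j$. For every $J$, it follows that
\[
\sum_{j>J}\|g_j\|_{L^1}^2\ge\sum_{j>J}\Big(\int_0^Tr_ng_j\Big)^2=T-\sum_{j\le J}\Big(\int_0^Tr_ng_j\Big)^2\xrightarrow[n\to\infty]{}T.
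\]
The tails of the series do not tend to zero, which proves (i).

For (ii), take scalar noise, $A=F=0$, $\chi_0=0$, and $B(t,x)=r_n(t)y$, where $y$ is a constant function with $\|y\|_H=1$. Then $C_{F,B}=C_\lambda=C_S=1$ and all $c_\alpha$ vanish. Since $X_T=y\int_0^Tr_n\,dW$, the squared truncation error equals $\sum_{j>J}(\int r_ng_j)^2$ for all $I,K\ge1$. For each $J$, this tends to $T$ as $n\to\infty$.

For (iii), fix $t$ and extend $v(s):=\mathbf 1_{[0,t]}(s)S_{t-s}B(s,X_s)$ from $[0,T]$ to an even $2T$-periodic function with values in $L^2(\Omega;L_2(Z_0;H))$. It is bounded, and it is $\frac12$-H\"older apart from at most two jumps per period. With $v_j:=\int_0^Tg_jv$, Parseval's identity gives, for $0\le h\le T$,
\[
8\sum_{j\ge2}\sin^2\Big(\frac{(j-1)\pi h}{2T}\Big)\|v_j\|^2=\int_{-T}^T\|v(s+h)-v(s)\|^2\,ds=O(h),
\]
uniformly in $t$. For $j>J$, the average of the squared sine over $h\in[0,T/J]$ is at least $\frac12-\frac1{2\pi}$. Hence $\sum_{j>J}\|v_j\|^2=O(1/J)$, uniformly in $t$. Since $\|v_j\|^2=\sum_i\|R_t^{ij}\|_2^2$, the claim follows from \eqref{DefTau}.
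\end{proof}

\begin{thebibliography}{99}

\bibitem{ABR} N.~Agram, F.~E.~Benth, and J.~Rems. NeSTR: Neural S-transform reconstruction for Gaussian SPDEs. arXiv:2609.23001, 2026.

\bibitem{Ba} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{CM} R.~H.~Cameron and W.~T.~Martin. The orthogonal development of non-linear functionals in series of Fourier--Hermite functionals. \emph{Ann. of Math.}, 48:385--392, 1947.

\bibitem{Ca} E.~J.~Cand\`es. \emph{Ridgelets: Theory and Applications}. PhD thesis, Stanford University, 1998.

\bibitem{Ch} H.~Chernoff. A note on an inequality involving the normal distribution. \emph{Ann. Probab.}, 9:533--535, 1981.

\bibitem{DZ} G.~Da Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, 2nd edition, 2014.

\bibitem{HPS} T.~Huschto, M.~Podolskij, and S.~Sager. The asymptotic error of chaos expansion approximations for stochastic differential equations. \emph{Mod. Stoch. Theory Appl.}, 6:145--165, 2019.

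\bibitem{LMR} S.~Lototsky, R.~Mikulevicius, and B.~L.~Rozovskii. Nonlinear filtering revisited: a spectral approach. \emph{SIAM J. Control Optim.}, 35:435--461, 1997.

\bibitem{LR} S.~V.~Lototsky and B.~L.~Rozovskii. Stochastic differential equations: a Wiener chaos approach. In \emph{From Stochastic Calculus to Mathematical Finance}. Springer, 2006. arXiv:math/0504559.

\bibitem{LS} S.~V.~Lototsky and K.~Stemmann. Solving SPDEs driven by colored noise: a chaos approach. arXiv:0706.3392, 2007.

\bibitem{Mu} N.~Murata. An integral representation of functions using three-layered networks and their approximation bounds. \emph{Neural Networks}, 9:947--956, 1996.

\bibitem{NS23} A.~Neufeld and P.~Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410, 2023.

\bibitem{NS24} A.~Neufeld and P.~Schmocker. Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759, 2024.

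\bibitem{NS} A.~Neufeld and P.~Schmocker. Solving stochastic partial differential equations using neural networks in the Wiener chaos expansion. arXiv:2411.03384, 2024.

\bibitem{Nu} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.

\bibitem{SM} S.~Sonoda and N.~Murata. Neural network with unbounded activation functions is universal approximator. \emph{Appl. Comput. Harmon. Anal.}, 43:233--268, 2017.

\end{thebibliography}

\end{document}
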